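# Operator Learning for Rapid Stabilization of a Parabolic Equation with an Aperiodic, Nonsmooth Moving Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary stabilization of a one-dimensional parabolic equation, with constant diffusion and reaction coefficients, on a time-varying interval. Yan, Liu and Han obtained uniform exponential stability under a neural-operator controller when the moving boundary is analytic and periodic. We remove both assumptions by using a sampled-data state feedback in place of backstepping. The length of the interval need only stay between two positive bounds and have a known modulus of continuity. For any prescribed decay rate $\mu$, a single DeepONet, evaluated at the last sampled length, stabilizes all such systems over an infinite horizon. For Hölder boundaries with exponent $\gamma$ and a given Hölder constant, we also determine the least overshoot constant among all causal controllers. As $\mu\to\infty$, its logarithm has order $\mu/\ln\mu$ if $1/2<\gamma\le1$ and order $\mu^{1/(2\gamma)}$ if $0<\gamma\le1/2$. The neural controller attains these orders. If no modulus of continuity is prescribed and the reaction coefficient is large, no causal controller gives a decay estimate that is uniform over the boundaries.

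**Key words:** parabolic equation; time-varying domain; sampled-data feedback; DeepONet; rapid stabilization.

## 1 Introduction

### 1.1 Background

Backstepping provides explicit boundary feedback laws for parabolic equations on fixed intervals [15]. Izadi, Abdollahi and Dubljevic [5] extended it to a crystal growth model in which the length $l(t)$ varies and the medium is transported with velocity $\dot l(t)$. Their kernel solves a time-dependent PDE. Its series expansion contains every derivative of $l$, and $l$ is assumed analytic.

Neural operators (NOs), in particular DeepONet [12], avoid the online computation of such kernels [7]. Yan, Liu and Han [18] applied them to the model of [5] and proved a decay estimate on each finite time interval. Their main result [18, Theorems 3.7 and 3.8] is uniform exponential stability when $l$ is both analytic and periodic. Periodicity supplies the compactness needed for universal approximation, and the operator takes a whole period of $l$ as its input.

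Other results on moving domains do not remove these restrictions. The backstepping designs in [1, 11] concern equations without the transport term, so that the uncontrolled end is at rest relative to the medium. Null controls on smoothly moving domains [3] depend on the future motion. Riccati feedbacks for time-dependent coefficients [17, Remark 1.2] also use future data. This leaves the question of what can be achieved when the motion is irregular and its future is unknown.

### 1.2 Contributions and Novelties

Throughout, the length stays between two fixed positive bounds.

(1) For every modulus of continuity and every decay rate, one NO-based controller gives uniform exponential stability for all boundaries with that modulus (Theorem 3.5). It uses only samples of the state and of $l$. No periodicity, differentiability or smallness of the motion is required. The network has to approximate only the values of the gain, and none of its derivatives.

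(2) For Hölder boundaries we find the logarithm of the least possible overshoot at large decay rates, up to constant factors (Theorem 4.1). The lower bound covers all causal controllers, including nonlinear and dynamic ones, and the NO-based controller matches it. The order changes at the exponent $1/2$. It always exceeds the order $\sqrt\mu$ available on fixed domains [2, 17].

(3) For a large reaction coefficient, the common modulus of continuity in (1) cannot be dropped (Theorem 4.2).

Our gain adapts the flatness-based null control of Martin, Rosier and Rouchon [13], which builds on [9]. The cutoff functions are classical infinite convolutions [4, Section 1.3]. Sampled-data boundary control on fixed intervals is studied in [6], and the idea of approximating only the gain appears in [16]. The lower bound begins with a point selection in the spirit of doubling arguments [14].

Two ingredients are specific to this paper. The feedback steers only the part of the state outside a thin layer at the moving end and lets the rest dissipate. The lower bound compares boundary motions that share the same past.

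### 1.3 Organization

Section 2 describes the system and its solutions. Section 3 constructs the gain, approximates it and proves stability. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

The plant of [5, 18] is

$$
\begin{cases}
u_t=\alpha u_{xx}-\dot l(t)u_x+\lambda_0u, & 0<x<l(t),\ t>t_0,\\
u(0,t)=0,\qquad u_x(l(t),t)=U(t),
\end{cases}\tag{2.1}
$$

with $\alpha>0$, $\lambda_0\ge0$ and $u(\cdot,t_0)=u_0\in L^2(0,l(t_0))$. By rescaling time we take $\alpha=1$. We write $\|\cdot\|$ for the $L^2$ norm on the current interval. The letter $K$ denotes absolute constants that may change from line to line.

Fix $0<l_*<L$. A *modulus* is a nondecreasing function $\omega\ge0$ with $\omega(h)\to0$ as $h\to0$.

**Assumption 1.** The boundary belongs to the class
$$\mathcal L_\omega=\{l:[0,\infty)\to[l_*,L]\ :\ |l(t)-l(t')|\le\omega(|t-t'|)\ \text{for all }t,t'\}.$$

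For $\omega(h)=Hh^\gamma$, with $H>0$ and $0<\gamma\le1$, we denote this class by $\mathcal L^{H,\gamma}$.

The substitution $z(s,t)=e^{-\lambda_0t}u(l(t)-s,t)$, $q(t)=e^{-\lambda_0t}U(t)$ turns (2.1) into

$$z_t=z_{ss}\quad(0<s<l(t)),\qquad -z_s(0,t)=q(t),\qquad z(l(t),t)=0.\tag{2.2}$$

Decay of $u$ at rate $\mu$ is equivalent to decay of $z$ at rate
$$\nu:=\mu+\lambda_0 .$$

Problem (2.2) does not contain $\dot l$. Let $B$ be Brownian motion started at $0$, with density $\Gamma(x,t)=(4\pi t)^{-1/2}e^{-x^2/(4t)}$. Let $X_r=s+B_r+A_r$ be its Skorokhod reflection at $0$, which has the law of $|s+B|$. Let $\zeta$ be the first $r$ with $X_r\ge l(t-r)$. For Lipschitz $l$, the weak solution of (2.2) has the Feynman–Kac representation

$$z(s,t)=\mathbb E\big[z(X_{t-t_0},t_0);\ \zeta>t-t_0\big]+\mathbb E\int_0^{\min(\zeta,\,t-t_0)}q(t-r)\,dA_r.\tag{2.3}$$

For merely continuous $l$, we take (2.3) as the definition of the solution of (2.2), and hence of (2.1). By the Markov property, the formula can be restarted at any intermediate time.

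Write the first term of (2.3) as $S_{t_0,t}z(t_0)$. The integral kernel $\pi_l$ of $S_{t_0,t}$, extended by zero, increases with $l$ and satisfies

$$0\le\pi_l(s,s')\le\Gamma(s-s',t-t_0)+\Gamma(s+s',t-t_0).\tag{2.4}$$

Thus $S_{t_0,t}$ is an $L^2$ contraction. Since $\mathbb EA_t=\int_0^t2\Gamma(s,r)\,dr$ and $\|2\Gamma(\cdot,r)\|_{L^2(0,\infty)}=(2\pi r)^{-1/4}$, we also have

$$\|z(t)-S_{t_0,t}z(t_0)\|\le(t-t_0)^{3/4}\sup|q|.\tag{2.5}$$

By the reflection principle, $\max_{r\le t}B_r$ has density at most $(\pi t)^{-1/2}$, and

$$\mathbb P\big(\max_{r\le t}B_r\ge h\big)\le e^{-h^2/(4t)},\qquad h\ge0.\tag{2.6}$$

**Definition 2.1.** A closed-loop system is *uniformly exponentially stable on a class $\mathcal L$, with rate $\mu$ and overshoot $C$*, if
$$\|u(t)\|\le Ce^{-\mu(t-t_0)}\|u_0\|\tag{2.7}$$
for all $l\in\mathcal L$, all $t\ge t_0\ge0$ and all $u_0$.

## 3 Stabilization via NO-based controller

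The design has three parameters: a sampling period $\tau$ with $0<\sqrt\tau\le l_*$, a bound $\delta\in(0,L]$ for the displacement of the boundary during one period, and a layer width $d\ge0$.

### 3.1 Construction and approximation of the gain

We need a cutoff that is adapted to both lengths $\delta$ and $L$.

**Lemma 3.1.** *For any integers $m_1,m_2\ge1$ there is $\chi\in C^\infty(\mathbb R)$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$, such that*
$$|\chi^{(n)}|\le4^m(32/m)^n(n!)^2,\qquad n\ge0,\quad m\in\{m_1,m_2\}.$$

*Proof.* Put $a_j=m/(4(m+j)^2)$ for $j\ge1$, so that $\sum_ja_j\le1/4$. Let $\psi_m$ be the infinite convolution of the uniform probability densities on the intervals $[0,a_j]$. It is supported in $[0,1/4]$. The derivative of the $j$th factor is a measure of total variation $2/a_j$. Hence
$$\|\psi_m^{(n)}\|_{L^1}\le\prod_{j=1}^n\frac2{a_j}=\Big(\frac8m\Big)^n\Big(\frac{(m+n)!}{m!}\Big)^2\le4^m\Big(\frac{32}m\Big)^n(n!)^2 .$$
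Take $\chi=\mathbf 1_{(-\infty,1/2]}*\psi_{m_1}*\psi_{m_2}$. ∎

Fix this $\chi$ with $m_1=\lceil32\delta^2/\tau\rceil$ and $m_2=\lceil32L^2/\tau\rceil$. For a number $\ell\in[l_*,L]$, set
$$\Theta_\ell(y,t)=\frac2\ell\sum_{j\ge0}\kappa_je^{-\kappa_j^2t}\sin(\kappa_jy),\qquad\kappa_j=\frac{(j+\frac12)\pi}{\ell}.$$
Define the gain operator by $\mathcal G(\ell)(y,t)=0$ for $0\le t<\tau/2$, and

$$\mathcal G(\ell)(y,t)=\sum_{n\ge0}\frac{\ell^{2n}}{(2n)!}\,\partial_t^n\big[\chi(t/\tau)\Theta_\ell(y,t)\big],\qquad\tau/2\le t\le\tau.\tag{3.1}$$

**Lemma 3.2.** *The function $\mathcal G(\ell)(y,t)$ is continuous on $Q=[l_*,L]\times[0,L]\times[0,\tau]$. Let $f\in L^2(0,\ell)$ vanish for $y<d$. Then there is a smooth solution $V$ of $V_t=V_{xx}$ on $[-L,L]\times(0,\tau]$, odd in $x$ and with initial value $f$ on $(0,\ell)$, such that*
$$V(\cdot,\tau)=0,\qquad V_x(\ell,t)=\int_0^\ell\mathcal G(\ell)(y,t)f(y)\,dy .$$
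*For $\rho\in\{\delta,L\}$, $|x|\le\rho$ and $\tau/2\le t\le\tau$,*
$$|V_x(x,t)|\le K\tau^{-3/4}e^{(64\rho^2-d^2/8)/\tau}\|f\|.\tag{3.2}$$
*If $d\ge32\max(\delta,\sqrt\tau)$, then also*
$$|V(x,t)|\le K\tau^{-1/4}e^{-d^2/(32\tau)}\|f\|,\qquad|x|\le\delta,\quad0<t\le\tau.\tag{3.3}$$

*Proof.* By parabolic scaling we may assume $\tau=1$, so that $\ell\ge1$. Extend $f$ to a function $F$ on $\mathbb R$ that is odd about $0$ and even about $\ell$. Then $F=0$ on $(-d,d)$, and the $L^2$ norm of $F$ on any unit interval is at most $K\|f\|$.

For $0<t\le1/2$, put $V=\Gamma(\cdot,t)*F$. For these times $V_x(\ell,t)=0$. Let
$$h(t)=\int_{\mathbb R}\frac{\xi}{2t}\Gamma(\xi,t)F(\xi)\,d\xi=\int_0^\ell\Theta_\ell(y,t)f(y)\,dy,$$
which is the $x$-derivative of $\Gamma(\cdot,t)*F$ at $0$. A complex $t$ within distance $1/4$ of $[1/2,1]$ satisfies $|t|\ge1/4$ and $\operatorname{Re}(1/t)\ge4/5$. For such $t$,
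$$|h(t)|\le K\int_{|\xi|\ge d}|\xi|e^{-\xi^2/5}|F(\xi)|\,d\xi\le Ke^{-d^2/8}\|f\|.$$
Cauchy's estimate gives $|h^{(n)}|\le K4^nn!\,e^{-d^2/8}\|f\|$ on $[1/2,1]$.

We have $4^nn!\le e^{m/8}(32/m)^n(n!)^2$ and $\sum_k\binom nk^{-1}\le3$. By Leibniz's rule, $Y=\chi h$ therefore satisfies
$$|Y^{(n)}|\le Ke^{2m-d^2/8}(32/m)^n(n!)^2\|f\|\quad\text{on }[1/2,1],\qquad m\in\{m_1,m_2\}.$$

For $1/2\le t\le1$, define
$$V(x,t)=\sum_{n\ge0}Y^{(n)}(t)\frac{x^{2n+1}}{(2n+1)!}.$$
Since $(n!)^2/(2n)!\le2^{-n}$, this series and its termwise derivatives converge locally uniformly for $x^2<m/16$. Its sum solves the heat equation and vanishes at $t=1$. With $h$ in place of $Y$, it is the Taylor series of $\Gamma(\cdot,t)*F$. Hence the two definitions of $V$ join smoothly at $t=1/2$. Summing the series for $V_x$ when $x^2\le m/32$ gives (3.2).

The same estimates apply to $\Theta_\ell(y,\cdot)$, which is holomorphic in $\operatorname{Re}t>0$ and locally bounded there, uniformly in $(\ell,y)$. Thus (3.1) converges uniformly. It vanishes at $t=1/2$ because $\cos(\kappa_j\ell)=0$. This proves the continuity of $\mathcal G$ and the formula for $V_x(\ell,t)$.

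Now let $d\ge32\max(\delta,1)$ and $|x|\le\delta$. For $t\ge1/2$, (3.2) gives $|V|\le Kd\,e^{-d^2/16}\|f\|$. For $t\le1/2$ and $|\xi|\ge d$, we have $\Gamma(x-\xi,t)\le Ke^{-\xi^2/16}$. These two bounds imply (3.3). ∎

A DeepONet is a finite sum $\hat{\mathcal G}(\ell)(y,t)=\sum_i\beta_i(\ell)\,\mathcal T_i(y,t)$ of products of branch networks $\beta_i$ and trunk networks $\mathcal T_i$.

**Theorem 3.3.** *For every $\varepsilon>0$ and every continuous nonpolynomial activation function, there is a DeepONet with*
$$|\hat{\mathcal G}(\ell)(y,t)-\mathcal G(\ell)(y,t)|\le\varepsilon\quad\text{on }Q.\tag{3.4}$$

*Proof.* By Lemma 3.2 and Weierstrass's theorem, $\mathcal G$ is a uniform limit of polynomials on $Q$. Each polynomial is a finite sum of products of a function of $\ell$ and a function of $(y,t)$. Networks with one hidden layer and the given activation are dense in the continuous functions on compact sets [10]. Apply this to each factor. ∎

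### 3.2 Decay estimate over one sampling period

**Lemma 3.4.** *There are absolute constants $K_1\ge32$ and $K_2$ with the following property. Let $l$ be continuous, $\ell=l(0)\in[l_*,L]$, and $|l(t)-\ell|\le\delta$ on $[0,\tau]$. Let $z$ solve (2.2) with*
$$q(t)=\int_0^\ell\mathbf 1_{\{y>d\}}\,\mathcal G(\ell)(y,t)\,z(\ell-y,0)\,dy.$$

*(i) If $d\ge K_1\max(\delta,\sqrt\tau)$, then $\|z(\tau)\|\le\big(1-\frac{\tau}{4d^2}\big)\|z(0)\|$.*

*(ii) If $d=0$ and $\delta\le\sqrt\tau$, then $\|z(\tau)\|\le K_2\,\delta\tau^{-1/2}\|z(0)\|$.*

*Proof.* Apply Lemma 3.2 to $f(y)=\mathbf 1_{\{y>d\}}z(\ell-y,0)$, and put $N(s,t)=V(\ell-s,t)$. Then $N$ solves the heat equation for $0\le s\le\ell+\delta$, with $-N_s(0,t)=q(t)$ and $N(\cdot,\tau)=0$. For $0<t_1<\tau$, Itô's formula and (2.3) give

$$z(\tau)=S_{t_1,\tau}(z-N)(t_1)-\mathbb E\big[N(X_\zeta,\tau-\zeta);\ \zeta\le\tau-t_1\big].\tag{3.5}$$

By (2.6), $\mathbb P(\zeta\le\tau)\le2\exp\big(-(\ell-\delta-s)_+^2/(4\tau)\big)$. So the $L^2$ norm of the last term in (3.5) is at most

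$$K(\delta+\sqrt\tau)^{1/2}\sup\{|V(x,t)|:\ |x|\le\delta,\ t_1\le t\le\tau\}.\tag{3.6}$$

(i) Let $t_1\downarrow0$ and use (3.3). With $z^\flat=\mathbf 1_{\{s>\ell-d\}}z(0)$, we obtain
$$\|z(\tau)\|\le\|S_{0,\tau}z^\flat\|+K(d/\sqrt\tau)^{1/2}e^{-d^2/(32\tau)}\|z(0)\|.$$
If $K_1$ is large, the last term is at most $\frac{\tau}{12d^2}\|z(0)\|$.

Let $g$ be the even extension of $|z^\flat|$ to $\mathbb R$. By (2.4), $|S_{0,\tau}z^\flat|\le\Gamma(\cdot,\tau)*g$. The support of $g$ has measure at most $2d$, so its Fourier transform satisfies $|\hat g|^2\le2d\|g\|_{L^2(\mathbb R)}^2$. The frequencies $|\xi|\le1/d$ therefore carry at most the fraction $2/\pi$ of the energy of $g$. Plancherel's theorem and $\tau/d^2\le32^{-2}$ yield
$$\|S_{0,\tau}z^\flat\|^2\le\Big[\frac2\pi+\Big(1-\frac2\pi\Big)e^{-2\tau/d^2}\Big]\|z^\flat\|^2\le\Big(1-\frac{\tau}{3d^2}\Big)^2\|z(0)\|^2 .$$
This proves (i).

(ii) Take $t_1=\tau/2$. By (3.2), $|V|\le K\delta\tau^{-3/4}\|z(0)\|$ for $|x|\le\delta$ and $t\ge\tau/2$. Hence (3.6) and the norm of $N(\tau/2)$ in $L^2(\ell,\ell+\delta)$ are both at most $K\delta\tau^{-1/2}\|z(0)\|$.

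The control vanishes on $[0,\tau/2]$. Thus $z(\tau/2)$ and $\mathbf 1_{\{s<\ell\}}N(\tau/2)$ are obtained from $z(0)$ through the kernels $\pi_l$ and $\pi_\ell$ of that time interval. By monotonicity,
$$|\pi_l-\pi_\ell|\le\pi_{\ell+\delta}-\pi_{\ell-\delta}.$$
The kernel on the right is symmetric. Its integral in $s'$ equals
$$\mathbb P\big(\ell-\delta\le\max_{r\le\tau/2}|s+B_r|<\ell+\delta\big)\le K\delta\tau^{-1/2}.$$
Schur's test now gives $\|(z-N)(\tau/2)\|\le K\delta\tau^{-1/2}\|z(0)\|$, and (3.5) proves (ii). ∎

### 3.3 Stabilization over an infinite horizon

For integers $k$ with $k\tau\ge t_0$, and for $t\in[k\tau,(k+1)\tau)$, define

$$U(t)=e^{\lambda_0(t-k\tau)}\int_0^{l(k\tau)}\mathbf 1_{\{y>d\}}\,\hat{\mathcal G}\big(l(k\tau)\big)(y,t-k\tau)\,u(y,k\tau)\,dy.\tag{3.7}$$

Before the first sampling time, set $U=0$. Formula (2.3) then determines the closed-loop solution one period at a time. The following is our main theorem.

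**Theorem 3.5.** *Let $\omega$ be any modulus, let $\mu>0$, and put $\nu=\mu+\lambda_0$. Choose*
$$d=(8\nu)^{-1/2},\qquad\delta=\min(d/K_1,\,l_*),\qquad\tau>0\ \text{ with }\ \max(\omega(\tau),\sqrt\tau)\le\delta.$$
*Let $\hat{\mathcal G}$ satisfy (3.4) with $\varepsilon\le\nu\tau^{1/4}L^{-1/2}$. Then the closed-loop system (2.1), (3.7) is uniformly exponentially stable on $\mathcal L_\omega$, with rate $\mu$ and overshoot $Ke^{64L^2/\tau}$.*

*Proof.* On the $k$th period, $q$ differs from the control of Lemma 3.4 by at most $\varepsilon\sqrt L\|z(k\tau)\|$. Since $\tau/(4d^2)=2\nu\tau$, Lemma 3.4(i) and (2.5) give

$$\|z((k+1)\tau)\|\le\big(1-2\nu\tau+\varepsilon\sqrt L\,\tau^{3/4}\big)\|z(k\tau)\|\le e^{-\nu\tau}\|z(k\tau)\|.\tag{3.8}$$

Within that period, (2.5) and (3.2) with $\rho=L$ give $\|z(t)\|\le Ke^{64L^2/\tau}\|z(k\tau)\|$. Before the first sample, $\|z\|$ does not increase. The interval $[t_0,t]$ contains at least $(t-t_0)/\tau-2$ complete periods, so

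$$\|z(t)\|\le Ke^{64L^2/\tau+2\nu\tau}e^{-\nu(t-t_0)}\|z(t_0)\|.\tag{3.9}$$

Finally, $\nu\tau\le1$ and $\|u(t)\|=e^{\lambda_0t}\|z(t)\|$. ∎

**Remark 3.1.** The boundaries in [18, Theorem 3.8] are positive and periodic, and satisfy $|l^{(j)}|\le\bar D^{j+1}j!$ for all $j\ge0$. They form a subset of a Lipschitz class $\mathcal L^{H,1}$. The state $ue^{-\dot lx/(2\alpha)}$ used there has a norm equivalent to $\|u\|$. Theorem 3.5 thus gives the same stability conclusion, with a different controller, from a positive lower bound on $l$ and the cases $j=0,1$ alone.

For Hölder boundaries, define
$$\Phi_\gamma(\mu)=\begin{cases}\mu^{1/(2\gamma)},&0<\gamma\le1/2,\\ \mu/\ln\mu,&1/2<\gamma\le1.\end{cases}$$

**Theorem 3.6.** *Let $H>0$ and $0<\gamma\le1$. For all sufficiently large $\mu$, a DeepONet controller of the form (3.7) gives uniform exponential stability on $\mathcal L^{H,\gamma}$ with rate $\mu$ and overshoot at most $e^{c_2\Phi_\gamma(\mu)}$. The constant $c_2$ does not depend on $\mu$.*

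*Proof.* If $\gamma\le1/2$, apply Theorem 3.5 with $\tau=\min\{(\delta/H)^{1/\gamma},\delta^2\}$. Then $1/\tau=O(\nu^{1/(2\gamma)})$.

If $\gamma>1/2$, choose instead
$$d=0,\qquad\tau=\frac{(2\gamma-1)\ln\nu}{4\nu},\qquad\delta=H\tau^\gamma,\qquad\varepsilon\le\delta\tau^{-5/4}L^{-1/2}.$$
For large $\nu$ we have $\delta\le\sqrt\tau\le l_*$. By Lemma 3.4(ii) and (2.5), one period multiplies $\|z\|$ by at most
$$(K_2+1)H\tau^{\gamma-1/2}\le\nu^{-(2\gamma-1)/4}=e^{-\nu\tau},$$
again for large $\nu$. So (3.9) holds as before, and $64L^2/\tau+2\nu\tau=O(\nu/\ln\nu)$. ∎

## 4 Optimality of the overshoot

A *causal controller* on a class $\mathcal L$ assigns to each $l\in\mathcal L$ and each $u_0$ a control $U\in L^2_{\rm loc}[0,\infty)$, in such a way that $U|_{[0,t]}$ depends only on $u_0$ and $l|_{[0,t]}$. The law (3.7) is an example. Let $C_*(\mathcal L,\mu)$ be the infimum of the constants $C$ for which some causal controller achieves (2.7) with $t_0=0$, for all $l\in\mathcal L$ and all $u_0$. We set $C_*=\infty$ if there is no such constant.

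**Theorem 4.1.** *Let $H>0$ and $0<\gamma\le1$. There are $c_1,c_2,\mu_0>0$, depending only on $H,\gamma,l_*,L,\lambda_0$, such that*
$$c_1\Phi_\gamma(\mu)\le\ln C_*(\mathcal L^{H,\gamma},\mu)\le c_2\Phi_\gamma(\mu),\qquad\mu\ge\mu_0 .$$

**Theorem 4.2.** *Let $\mathcal L_{\rm Lip}=\bigcup_{H>0}\mathcal L^{H,1}$ and $D_0=\min(L-l_*,L/8)$. There is an absolute constant $K_0$ such that $C_*(\mathcal L_{\rm Lip},\mu)=\infty$ whenever $\mu+\lambda_0\ge2K_0/D_0^2$.*

The reason is that a control of limited size needs time to affect the moving end. During that time, a change in the motion can create a disturbance that the controller could not anticipate.

### 4.1 An estimate for causal families of solutions

We use the following consequence of the local $W^{2,1}_q$ boundary estimate and the parabolic embedding theorem [8, Chapter IV, §§9–10, and Lemma II.3.3]. Suppose that $|w|\le1$, that $w(0,t)=0$, and that $w_t=w_{\xi\xi}+\beta(t)w_\xi$ on $(0,1)\times(-1,1)$, where $|\beta|\le1$. Then, on $[0,\frac12]\times[-\frac12,\frac12]$,

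$$|w_\xi(\xi,t)-w_\xi(\xi',t')|\le K\big(|\xi-\xi'|+|t-t'|^{1/2}\big)^{1/2}.\tag{4.1}$$

Given $\vartheta>0$, a *wall* is a function $b:\mathbb R\to[0,1]$ that vanishes near $-\infty$ and has Lipschitz constant at most $1/\vartheta$. Put $\varphi(x)=1/(1-x)$. In this section $\tau$ is a free parameter.

**Lemma 4.3.** *There is an absolute constant $K_0\ge1$ with the following property. Let $R\ge4$, $M\ge1$, $\nu>0$, $\nu\vartheta\le1$ and $\tau\ge10\vartheta$. For each wall $b$, let $v_b$ be continuous on $(-\infty,R]\times\mathbb R$, vanish for $x\le b(t)$, and solve the heat equation for $x>b(t)$. Assume:*

*(a) if $b=\tilde b$ up to time $t$, then $v_b=v_{\tilde b}$ up to time $t$;*

*(b) the number $Z=\sup_{b,\,t,\,0\le x<1}e^{\nu t-\varphi(x)}|v_b(x,t)|$ is positive and finite, and $|v_b(x,t)|\le MZe^{-\nu t}$ everywhere.*

*If $R^2/\tau\ge K_0\ln(2+M+\nu+\tau)$, then $\nu(1+\tau)\le K_0\ln(2+\tau)$.*

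*Proof.* Choose a wall $b_0$, a point $a\in[0,1)$ and a time at which the expression defining $Z$ is at least $0.99Z$. Put $p=\varphi(a)\ge1$. After translating time and multiplying the family by a constant, we have $v_{b_0}(a,0)\ge0.99$ and, for every wall $b$,

$$|v_b(x,t)|\le e^{\varphi(x)-p-\nu t}\quad(x<1),\qquad|v_b(x,t)|\le Me^{-p-\nu t}\quad(x\le R).\tag{4.2}$$

In particular, $p\le\ln(2M)\le M$. Set $P=2+p+\nu+\tau$. If $P$ is below any given absolute constant, the conclusion follows by enlarging $K_0$. We therefore assume that $P$ is large. Define
$$T_0=\frac1{p^3\ln^2P},\qquad T=\max(\tau,T_0),\qquad\theta=\max(\vartheta,P^{-10}).$$
Then $P^{-4}\le T_0\le T\le P$, $\nu\theta\le1$ and $10\theta\le T$. Also,

$$\varphi(x)-p\le2/P\qquad\text{for }x\le a+P^{-3}.\tag{4.3}$$

*Step 1: distant values have little influence.* We claim that there are $\bar x\in(a+\frac1{4p},R]$ and $\bar M\ge1$ such that $|v_b|\le\bar M$ for all walls when $x\le\bar x$ and $t\ge-2/\nu$, and

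$$3\bar M\;\mathbb P\big(x+\max_{r\le T}B_r\ge\bar x\big)\le P^{-140}\qquad\text{for }x\le a+\tfrac1{4p}.\tag{4.4}$$

If $T=T_0$, take $\bar x=a+\frac1{2p}$, where $\varphi=2p$, and $\bar M=e^{p+2}$. By (2.6), the probability is at most $e^{-p\ln^2P/64}$, which suffices for large $P$.

Otherwise $T=\tau$, and we take $\bar x=R$ and $\bar M=e^2M$. The probability is then at most
$$e^{-R^2/(8\tau)}\le(2+M+\nu+\tau)^{-K_0/8}.$$
This suffices for large $K_0$, because $P\le2+M+\nu+\tau$.

*Step 2: slowing the wall.* We claim that there is a wall $b_1$ with $|\dot b_1|\le1/\theta$ on $[-2\theta,\infty)$ and $v_{b_1}(a,0)\ge1/2$.

If $\theta=\vartheta$, take $b_1=b_0$. Otherwise $\theta=P^{-10}$, and we put $b_1(t)=b_0(\min(t,-2\theta))$. By (4.2) and (4.3), all $|v_b|$ are at most $1.01$ for $x\le a+P^{-3}$ and $-2\theta\le t\le0$.

Consider the backward path $(a+B_r,-r)$, $0\le r\le2\theta$. Let $E_*$ be the event that it reaches $a+P^{-3}$. For $i=0,1$, let $E_i$ be the event that $a+B_r\le b_i(-r)$ for some $r$. By (2.6), $\mathbb P(E_*)\le0.01$. Optional stopping gives
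$$0.99\le v_{b_0}(a,0)\le1.01\big(1-\mathbb P(E_0\setminus E_*)\big),$$
so $\mathbb P(E_0)\le0.03$. By the reflection principle,
$$\mathbb P(E_1)\le2\,\mathbb P\big(a+B_{2\theta}\le b_0(-2\theta)\big)\le2\,\mathbb P(E_0)\le0.06 .$$
Outside these three events, the stopped values of $v_{b_0}$ and $v_{b_1}$ coincide, by (a). Hence $v_{b_1}(a,0)\ge0.99-2.02\cdot0.1>1/2$.

*Step 3: finding a boundary flux that is not too small.* Let $j_b(t)=\partial_xv_b(b(t)+,t)$, which is continuous by (4.1). In the sense of distributions,
$$(\partial_t-\partial_x^2)v_b=-j_b(t)\,\delta_{x=b(t)}.$$

We have $b_1(0)<a$ and $b_1(-\theta)>a-1$. So there is a last time $t_1\in(-\theta,0)$ with $b_1(t_1)=a+t_1/\theta$. Let $b_2$ equal $b_1$ up to $t_1$, and $\min(a+t/\theta,a)$ afterwards. Then $b_1\le b_2\le a$ on $[t_1,0]$.

The difference $v_{b_1}-v_{b_2}$ vanishes at time $t_1$. It is at least $1/2$ at $(a,0)$, because $b_2(0)=a$. Duhamel's formula on the half-line $x<\bar x$, together with (4.4), gives
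$$\frac12\le P^{-140}+\int_{t_1}^0\frac{|j_{b_1}(t)|+|j_{b_2}(t)|}{\sqrt{4\pi|t|}}\,dt.$$
Since $|t_1|\le P$ and $P$ is large, there are $b_3\in\{b_1,b_2\}$ and $t_2\in[t_1,0]$ with $|j_{b_3}(t_2)|\ge1/P$. Changing the sign of the whole family if necessary, we assume $j_{b_3}(t_2)\ge1/P$. Put $a'=b_3(t_2)\le a$.

*Step 4: two continuations of the same past.* Let $\eta=P^{-66}$. Define walls $b^-$ and $b^+$ that equal $b_3$ up to time $t_2$ and satisfy
$$b^-(t)=a',\qquad b^+(t)=a'+P^{-1}\min(t-t_2,\ t_2+\eta-t)\qquad\text{on }[t_2,t_2+\eta].$$
Afterwards, both decrease to $0$ at speed $1/\theta$ and stay there.

With $\rho=P^{-10}$, apply (4.1) to
$$w(\xi,t')=\tfrac18\,v_{b^-}\big(b^-(t)+\rho\xi,\ t\big),\qquad t=t_2+\rho^2t'.$$
The drift is $\rho\dot b^-$, whose modulus is at most $\rho/\theta\le1$. Moreover, $|w|\le1$ by (4.2) and (4.3). For $0\le x-a'\le\eta$ and $0\le t-t_2\le\eta$, we obtain
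$$|\partial_xv_{b^-}(x,t)-j_{b_3}(t_2)|\le K\rho^{-1}(\sqrt\eta/\rho)^{1/2}=KP^{-3/2}\le\frac1{2P}.$$
Hence $v_{b^-}(x,t)\ge(x-a')/(2P)$ on this rectangle.

Put $W=v_{b^-}-v_{b^+}$. This function vanishes at time $t_2$ and solves the heat equation for $x>b^+(t)$. On the wall $b^+$ it is nonnegative, and it is at least $\eta/(8P^2)$ there during
$$J=[t_2+\eta/4,\ t_2+3\eta/4].$$

*Step 5: the difference persists.* Let $\sigma=\sqrt{T_0}$ and $x_*=\max(a'-\sigma,\sigma)$. Then $P^{-2}\le\sigma\le\frac1{4p}$ and $|x_*-a'|\le\sigma$. Let $\Pi$ be the probability that the backward Brownian path from $(x_*,t_2+T)$ first meets $b^+$ at a time in $J$.

We have $b^+=0$ after time $t_2+T/2$, $b^+\le a'+\eta$ after time $t_2$, and $b^+\ge a'$ on $J$. So it suffices that the following happen in succession.

1. For a duration $T/2$, the path stays positive, and it ends in $a'+\eta+[\sqrt T,2\sqrt T]$.
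2. It then stays above $a'+\eta$ until time $t_2+3\eta/4$, and it ends below $a'+\eta+\sqrt\eta$.
3. It reaches $a'$ within a further duration $\eta/2$.

Brownian motion killed at $0$ has transition density $\Gamma(x-y,r)(1-e^{-xy/r})$. The three conditional probabilities are therefore at least $\sigma/(K\sqrt T)$, $\eta/(KT)$ and $1/K$. Optional stopping and (4.4) give

$$W(x_*,t_2+T)\ge\frac{\eta\,\Pi}{8P^2}-P^{-140}\ge\frac{P^{-138}}K-P^{-140}\ge P^{-140}.\tag{4.5}$$

*Step 6: comparison with (4.2).* Either $x_*\le a-\sigma$ or $x_*\le1/4$. Since $\varphi(a-\sigma)=p/(1+p\sigma)$ and $p\sigma\le1/4$, in both cases
$$\varphi(x_*)-p\le2-p^2\sigma/2 .$$
Also $-\nu t_2\le1$. Thus (4.2) yields $W(x_*,t_2+T)\le2\exp(3-p^2\sigma/2-\nu T)$. Combining this with (4.5), we get
$$\nu T+\frac{\sqrt p}{2\ln P}\le141\ln P .$$

It follows that $p\le K\ln^4P$, and then that $\nu\le141\,T_0^{-1}\ln P\le K\ln^{15}P$. Hence $P\le2+\tau+K\ln^{15}P$. Since $P$ is large, this forces $P\le2(2+\tau)$ and $\tau\ge1$. Therefore
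$$\nu(1+\tau)\le2\nu T\le K\ln(2+\tau).\qquad∎$$

### 4.2 Lower bounds for causal controllers

**Lemma 4.4.** *Let $\nu=\mu+\lambda_0\ge4/L^2$, $0<D\le D_0$, $0<\vartheta\le1/\nu$ and $10\vartheta\le\tau\le1$. Suppose that $\mathcal L$ contains every $l:[0,\infty)\to[L-D,L]$ with Lipschitz constant at most $D/\vartheta$, and that*
$$\nu(D^2+\tau)>K_0\ln(2+\tau/D^2).\tag{4.6}$$
*Then, with $c_L>0$ depending only on $L$,*
$$C_*(\mathcal L,\mu)\ge c_LD^2\nu^{-1}\exp\Big(\frac{L^2}{4K_0\tau}\Big).\tag{4.7}$$

*Proof.* Consider a causal controller with overshoot $C$, so that $C\ge1$. Let $b:\mathbb R\to[0,D]$ have Lipschitz constant at most $D/\vartheta$ and vanish near $-\infty$. Put $l=L-b$, and write (2.2) in the coordinate $x=L-s$. The domain becomes $b(t)<x<L$.

For $t\le0$, let $v_b$ be the solution with $q=1$ that equals $x$ before $b$ starts to move. By the maximum principle, $0\le v_b\le x$. For $t\ge0$, continue $v_b$ with the given controller. Extend $v_b$ by zero to $x\le b(t)$. This family has property (a), and
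$$\|v_b(t)\|\le CL^{3/2}e^{-\nu t}\qquad\text{for all }t\in\mathbb R.$$

The function $|v_b|$ is a subsolution of the heat equation in $x<L$. The local $L^2$–$L^\infty$ estimate on parabolic cylinders of radius $\nu^{-1/2}\le L/2$ gives
$$|v_b(x,t)|\le K\nu^{1/4}CL^{3/2}e^{-\nu t},\qquad x\le L/2 .$$

Now divide lengths by $D$ and times by $D^2$. We obtain a family as in Lemma 4.3, with $R=L/(2D)$ and with parameters $\nu D^2$, $\vartheta/D^2$ and $\tau/D^2$. The zero wall at time $0$ shows that $Z\ge e^{-2}D/2$. So (b) holds with $M=K_LC\nu/D$, where $K_L$ depends only on $L$.

By (4.6), the conclusion of Lemma 4.3 fails. Its last hypothesis must therefore fail too. After enlarging $K_L$, this gives
$$\frac{L^2}{4\tau}<K_0\ln\frac{K_LC\nu}{D^2},$$
which implies (4.7). ∎

*Proof of Theorem 4.1.* The upper bound is Theorem 3.6. For the lower bound, impose $D=H\vartheta^\gamma$. Since $D\min(1,h/\vartheta)\le Hh^\gamma$, the class $\mathcal L^{H,\gamma}$ contains the boundaries required in Lemma 4.4. For large $\nu$, each of the following choices satisfies all the hypotheses of that lemma.

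- If $\gamma>1/2$, take $\vartheta=1/\nu$ and $\tau=3K_0\nu^{-1}\ln\nu$. Then $2+\tau/D^2\le\nu^2$, so (4.6) holds.
- If $\gamma=1/2$, take $\vartheta=1/\nu$ and $\tau=n/\nu$, where $n\ge10$ is fixed with $n>K_0\ln(2+n/H^2)$.
- If $\gamma<1/2$, take $D^2=2K_0/\nu$, $\vartheta=(D/H)^{1/\gamma}$ and $\tau=10\vartheta$. Then $\nu\vartheta\to0$ and $\tau\le D^2$, so (4.6) holds because $2>\ln3$.

In each case $1/\tau$ is comparable to $\Phi_\gamma(\mu)$, while $|\ln(D^2/\nu)|=O(\ln\mu)$. The lower bound follows from (4.7). ∎

*Proof of Theorem 4.2.* Take $D=D_0$ and $\tau=10\vartheta$. Since $\nu D_0^2\ge2K_0$, Lemma 4.4 applies for all small $\vartheta$. Let $\vartheta\to0$ in (4.7). ∎

## 5 Conclusion

For the plant (2.1) with length between two positive bounds, NO-based stabilization over an infinite horizon requires neither periodicity nor analyticity. A known modulus of continuity suffices for every decay rate, and for large reaction coefficients a uniform estimate is impossible without one. On Hölder classes, the logarithm of the overshoot of the sampled-data controller is optimal at large rates, up to a constant factor.

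The controller needs samples of the full state, and its gain can be exponentially large in $1/\tau$. We have not estimated the size or training cost of the network, and we report no simulations. Output feedback and higher-dimensional domains are left for future work.
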